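# Price manipulation in a stationary, anonymous limit order book and an associated bound on market impact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary, ergodic limit order books whose order flow reacts to a public state, with arbitrary memory, but not to the identity of the sender. Order sizes, spreads and single-event price moves are bounded, market orders can always be executed, and limit orders queue and can be cancelled. A trader observes the state and sends, at rates of her choosing, messages that the market itself could have sent. We prove that a finite fee per message removes all profitable round trips if and only if expected price displacement is bounded uniformly over her strategies. Otherwise, the best expected profit from $N$ messages is at least of order $N^2$. Linear permanent impact, which is safe in the reduced-form theory of Huberman and Stanzl, is therefore not safe in these books: its slope must be zero. If the book also regenerates at a rest state, any permanent impact yields a profit of order $T^2$ within time $T$.

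## 1. Introduction

Execution algorithms are often designed and tested on models of the order book itself. Such a model specifies the arrival rates of limit orders, market orders and cancellations, and market impact follows from them. Maglaras, Moallemi and Zheng (2015) carry out this program in a fluid queueing model. They find that a buyer can trade at a certain rate $\kappa$ without moving the price. Beyond that, the cost per share grows roughly linearly, with a slope set by the tick size and the depth of the book.

Before an impact model is given to an optimizer, one wants to know that it does not reward the trader for her own impact. For reduced-form models the standard answer is due to Huberman and Stanzl (2004): permanent impact must be linear, and linear permanent impact is safe. The fluid model, extended symmetrically to sales, fails this test. A trader can push the price up with a block purchase and then sell at rate $\kappa$ at the new price. Her gain is quadratic in the block size, while the spread costs only a linear amount. One might hope that a better choice of state-dependent or self-exciting rates would restore linear impact and remove the problem. We show that, in a broad class of books, no such choice exists.

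The reason is visible in $\kappa$, which equals the equilibrium flow of cancellations at the best ask. Suppose, informally, that the market reacts only to queue lengths. A trader joins the back of the ask queue with one lot and immediately buys one lot from the front. The book looks as it did before. She then cancels her order at the same rate as everybody else. If it is filled first, she is flat. If it is cancelled, she has bought a lot without affecting the law of the book, and selling that lot has its usual impact. She has moved the price with no net trade. A market with memory can notice this particular maneuver, so the general proof needs a different argument.

Our contributions are the following. All concern stationary, ergodic, anonymous books with queueing and cancellations, under the assumptions of Section 2 and for the strategies of Section 3. (a) However impact is assigned to individual messages, if it is not almost everywhere zero, then a bounded sequence of messages with no net trade has nonzero mean total impact (Theorem 1). (b) With bounded spreads and price jumps, a fee can remove all profitable round trips exactly when market impact is bounded. This happens exactly when the price stays within a bounded distance of a martingale that no strategy can bias (Theorem 2). Linear, square-root and logarithmic growth of impact are all excluded. No Markov property of the queues and no mixing rate is needed. (c) If the book also has a rest state, any permanent impact produces a profit of order $T^2$ by time $T$ (Theorem 3). This covers a stochastic top-of-book version of the model of Maglaras et al. and the positive recurrent case of the model of Cont and de Larrard (2013).

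**Literature review.** The idea of taking a position, moving the price by trades of zero net volume, and unwinding comes from Huberman and Stanzl (2004). Gatheral (2010) extended their analysis to transient impact. Lee (2026) uses zero-volume sequences to classify nonlinear transient models. Alfonsi and Blanc (2016) characterize absence of manipulation in a Hawkes model, Donier et al. (2015) prove it for a latent order book, and Challet (2007) studies a related consistency condition for successive market orders. In these papers the trader holds no position in a queue, and several of them identify safe models with unbounded impact.

A second literature studies spoofing. Cartea et al. (2020) optimize a spoofing strategy in a model driven by volume imbalance. Cartea et al. (2024) give conditions under which a learning market maker manipulates the book, and Williams and Skrzypacz (2021) show that spoofing can occur in equilibrium. These results concern particular models. We are not aware of an earlier result showing that no specification of the order flow can make nonzero permanent impact safe.

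Queueing models of the book were developed by Cont et al. (2010), Cont and de Larrard (2013) and Huang et al. (2015), among others. The impact of limit orders and cancellations is measured by Eisler et al. (2012) and Cont et al. (2014), and modeled by Ouazzani Chahdi et al. (2024) and Barzykin et al. (2026). Moallemi and Yuan (2016) value queue position. Our martingale is related to the micro-price of Stoikov (2018), and its construction by optimal stopping is in the spirit of Jouini and Kallal (1995).

Section 2 describes the book and Section 3 the trader. Section 4 characterizes the books that cannot be manipulated, and Section 5 draws the consequences for impact models. Proofs are collected in the Appendix.

## 2. The Limit Order Book

### 2.1. Queues and Events

**State.** The market has a mid-price $P_t$ and a public state $Z_t$ in a standard Borel space. The state determines the book: a finite list of orders with their sides, sizes in whole lots, prices relative to $P_t$, and queue positions. It may contain any further information, including the entire past order flow, so the Markov notation does not restrict memory. Between events the state follows a measurable deterministic flow $\psi_t$, while the book and the price stay fixed. We write $Z_{t-}$ for the state just before any event at time $t$.

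**Messages.** An order is *posted* if it entered the book as a limit order. The remaining orders are *background* orders, such as liquidity revealed when the price moves. A *message* is one of the following:

- a market order of at most $L$ lots;
- a non-marketable limit order of at most $L$ lots;
- the cancellation of a specified posted order.

Market orders are matched by price-time priority and are the only source of trades.

**External events.** All other events, such as news or changes in background orders, are *external*. Any event may also add or remove background orders, and may delete or reprice entire queues while preserving the order within them. Apart from this, a posted order changes only by trading or by its own cancellation.

**Rates.** There are countably many event types. In state $z$, event $e$ occurs at rate $q(z,e)$, and $\Lambda(z):=\sum_e q(z,e)$. Its outcome has law $R(z,e,\cdot)$ and consists of the next state $z'$, the price move $p$, and a record of which orders survive. We call these the *natural dynamics*. The sequence of events, with their times and outcomes, is the *tape*.

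### 2.2. Assumptions

**Assumption 1** (Stationarity). *From every state, $\Lambda$ is integrable along the flow over bounded intervals, but not over $[0,\infty)$. The natural dynamics do not explode, nor do the dynamics with all messages suppressed. The natural dynamics have an ergodic stationary law $\pi$ with $\pi(\Lambda)<\infty$.*

Statements about almost every pair $(z,e)$ refer to the measure $\nu(dz,e):=\pi(dz)\,q(z,e)$.

**Assumption 2** (Liquidity). *Market orders to buy and to sell one lot have positive rates in every state. For some constant $B$, every trade takes place within $B$ of $P_{t-}$, and every event moves the mid-price by at most $B$.*

**Assumption 3** (Cancellations). *Every posted order has a positive cancellation rate and, under the natural dynamics from any state, almost surely leaves the book. With all messages suppressed, almost surely the order is either deleted or its natural cancellation rate has an infinite time integral.*

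Assumption 3 holds whenever every order is cancelled at a rate of at least $\gamma>0$.

Call a posted order *sheltered* if at least $L$ lots of posted orders are ahead of it in its queue. No single message can trade with it.

**Assumption 4** (Queueing). *With positive $\pi$-probability, the book contains a sheltered order that has a positive probability of trading later.*

Assumptions 1–4 are in force throughout, except in Proposition 1.

## 3. The Round-Trip Problem

**Strategies.** The trader starts at time $0$, with $Z_0\sim\pi$, no position and no orders. She observes $Z_0$ and the tape, and may randomize. A *strategy* sends each message $m$ at a predictable rate $u_t(m)$, subject to these rules:

- she sends only messages with $q(Z_{t-},m)>0$;
- she cancels only her own orders and never trades with herself;
- her total number of messages is bounded by a constant.

Her position is denoted by $X_t$.

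**Anonymity.** Her messages have the same outcome law $R$ as anybody else's. The other participants keep their rates, except that they cannot cancel her orders. Event $e$ therefore occurs at the total rate

$$
q'_t(e)=q(Z_{t-},e)\,\mathbf 1\{e\text{ does not cancel one of her orders}\}+u_t(e). \tag{1}
$$

Maglaras et al. (2015) exempt the trader's order from cancellation in the same way.

**Objective.** A stopping time $\tau$ is *admissible* if it is bounded and the expected number of events up to $\tau$ is finite. A *round trip* is a strategy that ends at an admissible time with no position and no resting orders. Its gain $G$ is its final cash balance. Define

$$
\Pi(N):=\sup\{\mathbb E[G]:\text{round trips with at most }N\text{ messages}\},\qquad
\Gamma:=\sup\big|\mathbb E[P_\tau-P_0]\big|,
$$

where the second supremum is over all strategies and admissible times.

**Loops.** A strategy is *conforming* if it cancels each of its resting orders at least at the natural rate. We split its messages into *routine* cancellations, sent at exactly the natural rate, and *deliberate* messages, which are all the others. By (1), the tape has its natural rates apart from the deliberate messages. Let $S_1<S_2<\cdots$ be their times and $m_1,m_2,\dots$ their types.

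A *loop* is a conforming strategy that ends at an almost surely finite stopping time with no position and no resting orders.

## 4. The Manipulation-Free Books

The argument has three steps. First, if loops have no impact, then the impact of a message is proportional to its effect on the sender's eventual position (Lemmas 1 and 2). Second, that effect depends on which resting orders the sender owns, which the market cannot see, so the constant of proportionality is zero (Lemma 3 and Theorem 1). Third, absence of manipulation produces a martingale price to which this conclusion applies (Lemma 4 and Theorem 2).

For a posted order $j$ in state $z$, let $\varphi_j(z)$ be the expected number of lots that it will trade under the natural dynamics, counted as negative for a sell order. Let $\varphi_j(z;m)$ be the same expectation when message $m$ occurs in state $z$, including any trade at $m$. Put

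$$
\Delta_j(z,m):=\varphi_j(z;m)-\varphi_j(z).
$$

If $m$ submits an order, let $x(z,m)$ be the expected signed volume that this order eventually trades. If $m$ cancels order $k$, let $x(z,m):=-\varphi_k(z)$.

Suppose that the trader owns the set $O$ of resting orders and afterwards sends only routine cancellations. Sending $m$ changes her expected final position by

$$
J(z,O,m):=x(z,m)+\sum_{j\in O:\ m\text{ does not cancel }j}\Delta_j(z,m). \tag{2}
$$

**Lemma 1** (Volume Balance). *For every loop, $\mathbb E\sum_i J(Z_{S_i-},O_i,m_i)=0$, where $O_i$ is the set of the trader's orders just before $S_i$.*

Now let $I(z,m)$ be any measurable real function, thought of as the permanent impact of message $m$ in state $z$. The *mean impact* of a loop is $\mathbb E\sum_i I(Z_{S_i-},m_i)$. A loop is *small* if it sends at most $2L+3$ deliberate messages, $I$ is bounded on them, and it never holds more than two resting orders or a position of more than $2L$ lots.

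**Lemma 2** (Linear Impact). *Suppose that every small loop has zero mean impact. Then there is a constant $\beta$ such that, for almost every $(z,m)$,*

$$
I(z,m)=\beta\,x(z,m), \tag{3}
$$

$$
\beta\,\Delta_j(z,m)=0\quad\text{for every posted order } j \text{ that } m \text{ neither cancels nor trades with}. \tag{4}
$$

Equation (3) is the order book form of the Huberman–Stanzl condition. A market order has impact $\beta$ per lot, and a limit order has impact $\beta$ times its expected fill. Equation (4) has no reduced-form counterpart. It arises because one message must have the same impact whether or not its sender owns $j$.

**Lemma 3** (Interaction of Orders). *On a set of pairs $(z,m)$ of positive measure, $\Delta_j(z,m)\neq0$ for some posted order $j$ that $m$ neither cancels nor trades with.*

If no message helped a sheltered order, the order would gain nothing by waiting, while it would keep facing cancellation. Its expected fill would then have to be zero. Together, the two lemmas force $\beta=0$.

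**Theorem 1** (Impact Without Net Trade). *If a measurable function $I(z,m)$ is not almost everywhere zero, then some small loop has nonzero mean impact.*

The theorem does not use the bound $B$, and it applies to any definition of permanent impact. The next lemma supplies the definition that matters for profits.

**Lemma 4** (Martingale Price). *Suppose that $\Pi(2)<\infty$ or $\Gamma<\infty$. Then there is a bounded measurable function $h$ with the following property. Put $M_t:=P_t+h(Z_t)$ and*

$$
I(z,e):=\int\big(p+h(z')\big)\,R(z,e,dz',dp)-h(z). \tag{5}
$$

*Under every strategy, the process*

$$
M_t-M_0-\int_0^t\sum_m\big(q'_s(m)-q(Z_{s-},m)\big)\,I(Z_{s-},m)\,ds, \tag{6}
$$

*stopped at any admissible time, is a right-continuous martingale.*

We can now state the main result.

**Theorem 2** (Characterization). *Under Assumptions 1–4, the following are equivalent.*

*(i) There is a finite fee per message under which no round trip has a positive expected net gain.*

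*(ii) $\liminf_{N\to\infty}\Pi(N)/N^2=0$.*

*(iii) Market impact is bounded: $\Gamma<\infty$.*

*(iv) There is a bounded measurable $h$ such that $P_t+h(Z_t)$, stopped at any admissible time, is a right-continuous martingale under every strategy.*

In particular, no intermediate growth rate is possible. Either $\Pi(N)=O(N)$, or $\Pi(N)\ge cN^2$ for some $c>0$ and all large $N$.

## 5. Consequences for Market Impact Models

### 5.1. Execution Costs and Price Formation

**Corollary 1** (Bounded Costs). *Suppose that the conditions of Theorem 2 hold.*

*(a) Among strategies that only buy, and that acquire exactly $C$ lots by an admissible time, the expected implementation shortfall per lot is bounded uniformly in $C$ and in the strategy.*

*(b) If there are no external events and the outcome of every message is deterministic, then $|P_t-P_0|$ is almost surely bounded by a constant for all time.*

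By (a), a book in our class whose cost per share grows without bound in the order size has profitable round trips at every fee. By (b), so does a book that generates a diffusive price from messages alone.

### 5.2. Profits in Calendar Time

Theorem 2 allows arbitrarily long horizons. Its conditions can also fail simply because rare states predict very large price moves, in which case $\Pi(2)=\infty$. For regenerative books we can exhibit a profit that does not rely on waiting for increasingly rare states.

A state $o$ is a *rest state* if $\psi_t o=o$ for all $t$ and $\pi(\{o\})>0$. Every state of an irreducible countable-state Markov book is a rest state. Let a private clock run at rate one while $Z_t=o$. Its rings cut the natural dynamics into independent, identically distributed *excursions*.

In this subsection, $h(z)$ denotes the expected price change from state $z$ until the next ring. It need not be bounded. The price is *driftless* if $h(o)=0$. In that case (5) defines the *permanent impact* of a message, and it is finite almost everywhere.

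**Theorem 3** (Quadratic Profit). *Suppose that Assumptions 1–4 hold and that there is a rest state. Suppose also that the price has a drift, or that the permanent impact of messages is not almost everywhere zero. Then there are a constant $c>0$ and, for all large $T$, round trips that end by time $T$, use $O(T)$ messages, and have gains satisfying*

$$
G_T/T^2\longrightarrow c\quad\text{in }L^1 .
$$

Consider two top-of-book models with unit lots and a constant spread. In both, each queue receives limit orders at rate $\lambda>0$ and market orders at rate $\mu>0$. The price moves up one tick $\delta$ when the ask queue empties, and down one tick when the bid queue empties.

- **Model A** is a stochastic version of Maglaras et al. (2015). Each lot is cancelled at rate $\gamma>0$. An emptied queue is refilled with $\bar Q$ background lots. The opposite queue follows the price and keeps its priorities, as in their Assumption 5.
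- **Model B** is that of Cont and de Larrard (2013), with $\lambda<\mu+\theta$. Each queue loses a uniformly chosen lot at total rate $\theta>0$. After a price move both queues are redrawn, as background lots, from a law with finite mean that depends on the direction of the move.

**Corollary 2** (Queueing Models). *The conclusion of Theorem 3 holds in Models A and B for all such parameter values.*

### 5.3. Role of the Assumptions

Both cancellations and queueing are needed.

**Proposition 1** (Safe Linear Impact). *If either Assumption 3 or Assumption 4 is dropped, there is a finite-state book that satisfies the other three assumptions, has linear permanent impact with a positive slope, and satisfies condition (i) of Theorem 2.*

Anonymity is also a substantive hypothesis. It says that the trader's message changes the future exactly as the same message from anyone else would, given a state that she observes. The results do not cover a market with a hidden fundamental value, where an average order conveys information that hers does not. Theorems 2 and 3 also leave out unbounded spreads, and they give no numerical value for the constants. They are statements about order book models, and do not assert that a real market can be manipulated.

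## A. Proofs

We begin with three facts that are used repeatedly.

**Null sets.** The natural likelihood of a finite tape on $[0,t]$ is the product of the rates of its events times $\exp(-\int_0^t\Lambda(Z_s)\,ds)$; see Last and Brandt (1995). It is positive whenever those rates are positive. The trader sends only messages of positive natural rate, and her sending times have conditional densities. Hence, on finite tapes, the law under any strategy is absolutely continuous with respect to the natural law.

It follows that events almost surely avoid any $\nu$-null set of pairs, and that each $Z_t$ avoids any $\pi$-null set. By ergodicity, a tape with natural rates from some finite stopping time onward spends infinite time in each set $A$ with $\pi(A)>0$. A clock that runs at rate $\mathbf 1_A(Z_t)$ therefore rings almost surely.

**Closing out.** At a bounded stopping time $s$, the trader can cancel her resting orders and then trade to zero with one-lot market orders. She sends each required message at the additional rate $\Lambda(Z_{t-})+1/(s+1-t)$. This procedure is conforming and finishes before $s+1$. Her rate dominates the total rate of all other events. The expected number of other events is therefore at most the expected number of these messages.

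**Accounting.** Let $M=P+h(Z)$ with $h$ bounded; the choice $h=0$ is allowed. Every trade at time $t$ takes place within $2B+\|h\|_\infty$ of $M_t$. A round trip starts and ends with $X=0$, so summation by parts gives

$$
\Big|G-\int_0^\tau X_{t-}\,dM_t\Big|\le L\,(2B+\|h\|_\infty)\times(\text{number of messages sent}). \tag{A.1}
$$

**Proof of Lemma 1.** Let $X^{(i)}$ be the final position when the loop is followed through its $i$th deliberate message and all later deliberate messages are discarded. Routine cancellations continue. Then $X^{(0)}=0$. Also $X^{(i)}=0$ for large $i$, since a loop has boundedly many messages and ends flat.

The strategies defining $X^{(i-1)}$ and $X^{(i)}$ can be coupled to agree until $S_i$. At that time one discards $m_i$ and the other sends it. Afterwards both tapes follow the natural dynamics. The strong Markov property and (2) give

$$
\mathbb E\big[X^{(i)}-X^{(i-1)}\big]=\mathbb E\big[J(Z_{S_i-},O_i,m_i);\,S_i<\infty\big].
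$$

All these quantities are bounded. Summing over $i$ proves the lemma. ■

**Proof of Lemma 2.** Choose increasing measurable sets $F_1\subset F_2\subset\cdots$ that exhaust the pairs $(z,m)$ with $q(z,m)>0$, with $I$ bounded on each. We construct small loops whose deliberate messages all lie in a single $F_K$, and call them *test loops*.

*Step 1: one-lot market orders.* Let $A$ and $A'$ have positive $\pi$-measure, with $A\times\{\text{buy}\}$ and $A'\times\{\text{sell}\}$ contained in some $F_K$. Buy one lot at rate $\mathbf 1_A(Z_{t-})$, and then sell one lot at rate $\mathbf 1_{A'}(Z_{t-})$. This is a small loop.

If the essential suprema of $I(\cdot,\text{buy})$ and $I(\cdot,\text{sell})$ had a positive sum, we could choose $A$ and $A'$ to give this loop positive impact. Likewise, their essential infima cannot have a negative sum. Hence there is a constant $\beta$ with

$$
I(z,\text{buy})=\beta=-I(z,\text{sell})\quad\text{for }\pi\text{-almost every }z. \tag{A.2}
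$$

*Step 2: general messages.* A *situation of order* $r\in\{0,1,2\}$ is a triple $(z,O,m)$. Here $O$ is a set of $r$ posted orders in $z$, and $m$ is a message that the owner of $O$ is allowed to send. When $r=2$ we require $m$ to be a cancellation. Define

$$
D(z,O,m):=I(z,m)-\beta J(z,O,m).
$$

By the hypothesis and Lemma 1, the sum of $D$ over the deliberate messages of any small loop has mean zero. We prove by induction on $r$ that, for $\pi$-almost every $z$, all situations of order $r$ have $D=0$.

Assume this for orders below $r$. Fix $t>1$, and take $K$ so large that $F_K$ contains one-lot buys and one-lot sells on sets of positive measure. Consider the following conforming strategy.

1. At times $s\le t$, until $r$ limit orders have been sent, send each limit order $m$ at rate $q(Z_{s-},m)\mathbf 1_{F_K}(Z_{s-},m)$.
2. While $s\le t$ and all $r$ orders are resting, let $O$ be the set they form. Send at the additional rate $q(Z_{s-},m)$ each $m$ such that $(Z_{s-},m)\in F_K$ and $(Z_{s-},O,m)$ is a situation with $D>0$. Send at most one such *test message*.
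3. After time $t$, wait until all own orders have left the book. Then trade to zero with one-lot market orders $m$, each sent at rate $\mathbf 1_{F_K}(Z_{s-},m)$.

The strategy terminates by Assumption 3 and ergodicity. It submits at most two orders before stage 3, so it is a small loop. The messages of stage 1 have $D=0$ by induction, and those of stage 3 have $D=0$ by (A.2). The test message has $D>0$, and the total has mean zero. So the test message is almost surely never sent.

Suppose, however, that the states admitting a situation of order $r$ with $D>0$ have measure $\alpha>0$. Under the natural dynamics, $Z_s$ is such a state with probability $\alpha$ for every $s$. For large $t$, the probability that any posted order present at time $0$ survives until $t-1$ is less than $\alpha/2$.

Thus, on a set of positive $d\mathbb P\otimes ds$ measure with $s\in(t-1,t)$, there is such a situation in which every order of $O$ was submitted after time $0$. For large $K$ this remains true if we also require these submissions, and the pair $(Z_s,m)$, to lie in $F_K$.

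Under the test loop, each of these tapes has positive likelihood jointly with the event that the trader has sent exactly the orders in $O$ and nothing else. Indeed, each event contributes its natural rate, and the total rate never exceeds $2\Lambda$. The test message therefore has a positive rate on a set of positive measure, so it is sent with positive probability. This is a contradiction. The same argument excludes $D<0$, which completes the induction.

*Step 3: conclusion.* For a submission $m$, taking $O=\emptyset$ gives (3), and then taking $O=\{j\}$ gives (4). For the cancellation of $k$, taking $O=\{k\}$ gives (3), and then taking $O=\{j,k\}$ gives (4). ■

**Proof of Lemma 3.** Suppose that the conclusion fails. Let $Y$ be the state process with all messages suppressed, started from $\pi$. Let $a_s$ be the total natural message rate at $Y_s$, and put $A_t:=\int_0^t a_s\,ds$, which is finite by Assumption 1.

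Up to its first message, the natural process is $Y$ killed at rate $a_s$. Its law on the event of no message in $[0,t]$ has the positive density $e^{-A_t}$ with respect to the law of $Y$. Hence each $Y_s$ avoids $\pi$-null sets.

Condition on $Y_0=z$, outside a null set, and let $j$ be sheltered in $z$. Put $f_s:=\varphi_j(Y_s)$, let $c_s$ be the natural cancellation rate of $j$, and put $C_t:=\int_0^t c_s\,ds$. Set $f_s=c_s=0$ once $j$ has been deleted.

External events leave $j$ sheltered until it is deleted, so no message in state $Y_s$ trades with $j$. Its own cancellation gives $\varphi_j(Y_s;m)=0$. By our supposition, every other message gives $\varphi_j(Y_s;m)=f_s$. Therefore, for almost every $s$,

$$
\sum_m q(Y_s,m)\,\varphi_j(Y_s;m)=(a_s-c_s)f_s .
$$

No trade occurs before the first message. Conditioning on that message and using the Markov property shows that

$$
W_t:=e^{-A_t}f_t+\int_0^t e^{-A_s}(a_s-c_s)f_s\,ds
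$$

is a bounded martingale. Take its right-continuous version. Integration by parts gives

$$
d\big(e^{-C_t}f_t\big)=e^{A_t-C_t}\,dW_t .
$$

So $e^{-C_t}f_t$ is a local martingale bounded by $L$, and hence a martingale. By Assumption 3 it tends to zero almost surely. It follows that $\varphi_j(z)=f_0=0$. This holds for every sheltered order in $\pi$-almost every state, contrary to Assumption 4. ■

**Proof of Theorem 1.** Suppose that all test loops have zero mean impact. The proof of Lemma 2 gives (3) and (4). Lemma 3 and (4) give $\beta=0$, and then (3) gives $I=0$ almost everywhere. So if $I$ is not almost everywhere zero, some test loop has nonzero mean impact. ■

**Proof of Lemma 4.** Let $\xi_n$ be the state after the $n$th natural event. Let $\mathcal K$ be the transition kernel of this chain, and let $b(z)$ be the expected price move at the next event, so that $|b|\le B$. Let $\hat\pi$ be the law of the post-event state when $(z,e)$ is drawn from $\nu/\pi(\Lambda)$. The Palm version of a stationary ergodic point process is stationary and ergodic under the event shift (Baccelli and Brémaud, 2003, Chapter 1). Thus $(\xi_n)$ is stationary and ergodic under $\hat\pi$.

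Define

$$
U_0^\pm:=0,\qquad U_{n+1}^\pm:=\max\{0,\ \pm b+\mathcal K U_n^\pm\}.
$$

Then $U_n^+$ is the largest expected price rise attainable by stopping within $n$ events, and $U_n^-$ is the largest expected fall. These functions increase to limits $U^\pm\ge0$ that satisfy

$$
U^\pm\ge\pm b+\mathcal K U^\pm. \tag{A.3}
$$

Suppose that $U^+=\infty$ almost everywhere under $\hat\pi$. Let the trader attempt to buy one lot at rate one during $[0,1]$. If she succeeds, the resulting state $\xi$ has a law absolutely continuous with respect to $\hat\pi$. She then follows the optimal rule for $U_n^+$, stopping at time $T$ at the latest, and closes out. This is a round trip with at most two messages.

As $T\to\infty$, its expected gain and its expected price change are both eventually at least $\mathbb E[U_n^+(\xi);\text{she buys}]$ minus a constant independent of $n$. Letting $n\to\infty$ gives $\Pi(2)=\Gamma=\infty$, contrary to the hypothesis.

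So $\{U^+<\infty\}$ has positive $\hat\pi$-measure. It is absorbing by (A.3), and therefore has full measure by ergodicity. Selling first gives the same conclusion for $U^-$.

Adding the two inequalities (A.3) shows that $(U^++U^-)(\xi_n)$ is a finite, nonnegative supermartingale, conditionally on $\xi_0$. It converges almost surely. It is also stationary and ergodic, so it equals a constant $H$. Both inequalities in (A.3) are then equalities almost everywhere, and $0\le U^+\le H$.

Put $h_0:=\min\{U^+,H\}$ and $h:=b+\mathcal K h_0$. Then $h$ is bounded and $h=h_0$ almost everywhere under $\hat\pi$. Conditioning on the next event gives

$$
h(\psi_tz)=\int_t^\infty e^{-\int_t^s\Lambda(\psi_rz)\,dr}\sum_e q(\psi_sz,e)\int\big(p+h_0(z')\big)R(\psi_sz,e,dz',dp)\,ds .
$$

So $h$ is absolutely continuous along the flow. For $\nu$-almost every pair, $h_0(z')$ may be replaced by $h(z')$ in the inner integral. Differentiating shows that, almost surely under any strategy, $M$ has derivative $-\sum_e q(Z_t,e)I(Z_t,e)$ at almost every time between events.

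The jumps of $M$ are bounded, and the compensator of their sum has density $\sum_e q'_t(e)I(Z_{t-},e)$. Since $q'=q$ on external events, (6) is the compensated sum of these jumps. It is a martingale up to any admissible time, because the expected number of events is finite. ■

**Proof of Theorem 2.** Assume (iv). The position $X$ is bounded and changes a bounded number of times, so $\mathbb E\int_0^\tau X_{t-}\,dM_t=0$. Then (A.1) gives (i). Condition (i) gives $\Pi(N)=O(N)$, and hence (ii). Condition (iv) also gives $\Gamma\le2\|h\|_\infty$, which is (iii).

Now assume (ii) or (iii). Since $\Pi$ is nondecreasing, (ii) implies $\Pi(2)<\infty$. In either case Lemma 4 supplies $h$, $M$ and a bounded function $I$. If $I=0$ almost everywhere on messages, the integral in (6) vanishes under every strategy, and (iv) follows. We show that otherwise both (ii) and (iii) fail.

For a conforming strategy, $q'-q$ is the rate of deliberate messages. Write $I_i:=I(Z_{S_i-},m_i)$. Lemma 4 gives

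$$
\mathbb E\int_0^\tau X_{t-}\,dM_t=\mathbb E\sum_{S_i\le\tau}X_{S_i-}I_i,\qquad
\mathbb E[M_\tau-M_0]=\mathbb E\sum_{S_i\le\tau}I_i. \tag{A.4}
$$

By Theorem 1, some small loop has nonzero mean impact. Suppose it is positive; in the other case exchange buying and selling below. There are $d>0$ and a set $A$ with $\pi(A)>0$ such that, from every state in $A$, the loop terminates almost surely and has mean impact at least $d$.

Fix an integer $k$ with $kd\ge2\|I\|_\infty+1$, and use the following strategy.

1. Buy $n$ lots, one at a time, at rate one.
2. Repeat $kn$ times: wait for a clock that runs at rate $\mathbf 1_A(Z_t)$, and then run the loop.
3. Sell $n$ lots, one at a time, at rate one.

The strategy terminates almost surely and sends $O(n)$ messages. In stage 2 the position is within $2L$ of $n$. Therefore

$$
\mathbb E\sum_i X_{S_i-}I_i\ \ge\ kn\big(nd-2L(2L+3)\|I\|_\infty\big)-2n^2\|I\|_\infty\ \ge\ n^2-O(n),
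$$

$$
\mathbb E\sum_i I_i\ \ge\ knd-2n\|I\|_\infty\ \ge\ n .
$$

To obtain a round trip, close out at time $T$ or at the $\lceil T\rceil$th event, whichever comes first, unless the strategy has already finished. The number of messages is still $O(n)$, uniformly in $T$. For fixed $n$ both sums are bounded, so their means converge to the untruncated ones as $T\to\infty$.

By (A.1) and (A.4), there is a constant $c_0$ with $\Pi(c_0n)\ge n^2-O(n)$. Monotonicity of $\Pi$ then contradicts (ii). Also $\Gamma\ge n-2\|h\|_\infty$ for every $n$, which contradicts (iii). ■

**Proof of Corollary 1.** For (a), summation by parts gives

$$
\sum_t(M_t-P_0)\,\Delta X_t=C\,(M_\tau-P_0)-\int_0^\tau X_{t-}\,dM_t .
$$

By (iv), the mean of the right side is $C\,\mathbb E[h(Z_0)]$. Each trade is within $2B+\|h\|_\infty$ of $M_t$. The expected shortfall per lot is therefore at most $2B+2\|h\|_\infty$ in absolute value.

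For (b), use the $h$ of Lemma 4. The proof of Theorem 2 shows that $I=0$ almost everywhere on messages. When outcomes are deterministic, $I$ is the actual jump of $M$. With no external events, $M$ then has neither jumps nor drift, so it is constant. ■

**Proof of Theorem 3.** For a regenerative process, the stationary law is the normalized mean occupation measure of one cycle (Asmussen, 2003, Chapter VI). An excursion therefore has mean duration $1/\pi(\{o\})$ and a mean number of events $\pi(\Lambda)/\pi(\{o\})$.

Every set of states or pairs of positive measure is met during an excursion with positive probability. Hence, from $\pi$-almost every state and after almost every event, the time and the number of events until the next ring have finite means. Otherwise the excursion itself would have an infinite mean duration or number of events. In particular, $h$ and $I$ are finite almost everywhere.

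*Step 1: three kinds of cycles.* Each cycle starts and ends at a ring. A *buy cycle* sends a one-lot buy at rate one while the state is $o$, and then waits for the next ring. A *sell cycle* is defined in the same way.

If the price has a drift, a *middle cycle* is a single excursion. Otherwise, apply Theorem 1 to the permanent impact $I$. Choose the sets $F_K$ so that, after a message in $F_K$, the mean time and the mean number of events until the next ring are at most $K$. Exhausting almost every pair suffices. We obtain a test loop and a set $A$ of positive measure from which the loop terminates and has mean impact of one sign, bounded away from zero. A middle cycle waits for a clock of rate $\mathbf 1_A(Z_t)$, runs this loop, and waits for the next ring.

*Step 2: finite means.* Each cycle consists of boundedly many stages. A stage waits for a clock that runs on a set of positive measure, or lasts at most a fixed time, or waits for the trader's orders to leave the book.

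After a deliberate message, the time and the number of events until the next ring have bounded means. The tape then consists of natural excursions until the next deliberate message. Each excursion has a probability bounded away from zero of completing the current stage or removing one of her orders. For stages of the last kind, this holds because $o$ contains finitely many orders, each with a positive cancellation rate.

The number of excursions begun in a cycle thus has a finite mean. By Wald's identity, so do the cycle's duration and its number of events.

*Step 3: the mean price change $w$ of a middle cycle is nonzero.* This is immediate if the price has a drift. In the driftless case put $M=P+h(Z)$. Consider a stretch of the cycle that contains no deliberate message, and extend it under the natural dynamics to the next ring.

The extended stretch consists of an initial piece, whose mean price change is $h$ of its starting state, followed by a stopped sequence of excursions. These contribute mean zero, by Wald's identity. The extension itself has conditional mean price change $h$ of the state where the stretch ended. So $M$ has mean change zero over the stretch.

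Each deliberate message changes $M$ by $I$ in conditional mean, and $M=P$ at both ends of the cycle. Hence $w$ is the mean impact of the loop, averaged over its starting state in $A$, and $w\ne0$.

*Step 4: the round trip.* Suppose $w>0$; in the other case exchange buying and selling. Let $w_+$ and $w_-$ be the mean price changes of buy and sell cycles. Fix an integer $k$ with

$$
c_1:=kw+(w_++w_-)/2>0 .
$$

Wait for the first ring. Then run $n$ buy cycles, $kn$ middle cycles and $n$ sell cycles. The cycles are independent, and those of one kind are identically distributed. Let $\mathcal N$ be their total number of events.

The position is within $2L$ of $i$ during the $i$th buy cycle, of $n$ during the middle cycles, and of $n-i$ during the $i$th sell cycle. Write $\eta_i^+$, $\eta_i$ and $\eta_i^-$ for the price changes over these cycles. Then (A.1) with $h=0$ gives

$$
G=\sum_{i=1}^n i\,\eta_i^++n\sum_{i=1}^{kn}\eta_i+\sum_{i=1}^n(n-i)\,\eta_i^-+O(\mathcal N+n).
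$$

By the $L^1$ law of large numbers and summation by parts, $G/n^2\to c_1$ in $L^1$. Also $\mathcal N/n$ is uniformly integrable, and the total duration divided by $n$ converges in probability to a constant $\ell>0$.

Take $n=\lfloor T/(2\ell)\rfloor$, and close out at time $T-1$ if the strategy has not finished. This gives a round trip with $O(T)$ messages. The probability of a forced close tends to zero. On that event the gain is at most a constant times $n(\mathcal N+\mathcal N'+n)$ in absolute value, where the number $\mathcal N'$ of events during the close has conditional mean $O(n)$. By uniform integrability, its contribution is $o(n^2)$ in $L^1$. Hence $G_T/T^2\to c_1/(4\ell^2)$ in $L^1$. ■

**Proof of Corollary 2.** Take as the state the numbers of background and posted lots in each queue, restricted to the states reachable after refills. Cancellations of background lots are external events. Both chains are irreducible, because market orders can empty either queue.

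In Model A, the linear cancellation rate gives positive recurrence with a finite mean queue length. In Model B, the condition $\lambda<\mu+\theta$ and the finite means give a finite mean time between redraws, and the rates are bounded. So Assumption 1 holds, and every state is a rest state. Assumptions 2 and 4 are immediate.

Assumption 3 holds in Model A because the cancellation rate is $\gamma$. In Model B, every order leaves by the next redraw. With messages suppressed, its queue can only shrink until a redraw deletes it, so its cancellation rate stays bounded away from zero.

It remains to exclude the possibility that the price is driftless and $I=0$. In Model A, start with exactly $\bar Q$ background lots at the ask. Then $\bar Q$ consecutive buys restore the state and raise the price by $\delta$, so their impacts sum to $\delta\ne0$.

In Model B, let $\bar h$ be the mean of $h$ after an upward redraw, which is finite. If $I=0$, buying out the ask queue shows that $h(z)=\delta+\bar h$ for every $z$. Averaging over the upward redraw gives $\bar h=\delta+\bar h$, which is impossible. ■

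**Proof of Proposition 1.** Use unit lots and two queues kept at a fixed distance from the mid-price. Each holds at most $K$ posted orders, followed by one background lot that is replaced at the back after every event. On each side, market orders arrive at rate $\mu$, limit orders arrive at rate one when there is room, and each posted order is cancelled at rate $\gamma$.

Take either $K=2$ and $\gamma=0$, which violates only Assumption 3, or $K=1$ and $\gamma>0$, which violates only Assumption 4. In both cases every posted order is filled with probability $\varphi=\mu/(\mu+\gamma)$.

Fix $\beta>0$, and let each message move the price by $\beta x(z,m)$. Add external price moves at state-dependent rates that cancel the resulting drift. The natural price is then a martingale, and a market order has permanent impact $\beta$ per lot.

Let $V$ be the trader's position plus $\varphi$ times the number of her bids minus the number of her asks. Her own messages leave $P-\beta V$ unchanged. While she holds a bid, its exemption from cancellation gives $P$ the drift $\beta\gamma\varphi$. Its possible fill gives $\beta V$ the drift $\beta\mu(1-\varphi)$, which is the same. Asks are symmetric. So $P-\beta V$ is a martingale under every strategy.

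For a round trip, $|X-V|\le K$. The process $V$ makes at most two jumps, each of size at most one, per order submitted. Moreover,

$$
\int_0^\tau V_{t-}\,dV_t=-\tfrac12\sum_t(\Delta V_t)^2\le0 .
$$

Hence $\mathbb E\int_0^\tau X_{t-}\,dP_t=\beta\,\mathbb E\int_0^\tau X_{t-}\,dV_t$ is at most $2\beta K$ times the expected number of messages. Condition (i) follows from (A.1) with $h=0$. ■
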